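# Burn-In of the Affine-Invariant Ensemble Sampler: Entropy Decay and Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stretch move of Goodman and Weare, the default sampler in `emcee`, is usually run with many walkers started far from equilibrium. This paper determines how its burn-in depends on the number $N$ of walkers. For every log-concave target on $\mathbb R^d$ and every $N\ge d+2$, an ensemble whose initial density relative to equilibrium is at most $e^{Nh}$ mixes in order $h+\log N$ sweeps, up to factors polynomial in $d$. This order is optimal for every target, whereas the bound implied by a spectral gap is linear in $N$. We also show that the nonlinear mean-field equation of the sampler converges exponentially from every initial law of finite entropy. For independent initial walkers whose density ratio is bounded above and below, we prove cutoff and identify its location. The results rest on an entropy production inequality that is uniform in the ensemble size.

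## 1 Introduction

Ensemble samplers evolve a population of walkers and use the positions of some walkers to propose moves for the others. They are popular in Bayesian inference because they need neither gradients nor a preconditioner. Users are advised to take many walkers, start them in a small ball, and discard a burn-in period [10]. This advice is sound only if the burn-in, counted in sweeps through the ensemble, grows slowly with the number of walkers. Affine invariance gives no such guarantee: it removes the effect of ill-conditioning only once the ensemble has acquired the shape of the target [12].

This paper shows that the burn-in of the stretch move is logarithmic both in the ensemble size and in the initial ill-conditioning, for every log-concave target. No smoothness or strong convexity is assumed.

We work with relative entropy, which grows linearly in the number of walkers, while the $\chi^2$-divergence grows exponentially. The difficulty is that the sampler has no modified log-Sobolev inequality, because a nearly flat ensemble loses entropy only at a bounded speed. We prove an inequality that accounts for such ensembles separately.

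### 1.1 Problem Description

Let $\pi$ be a log-concave probability density on $\mathbb R^d$. A *stretch move* [11] of a point $x$ about a *pivot* $q$ proposes
$$y=q+z(x-q),\qquad z\sim\varphi(z)=(2z)^{-1/2}\,\mathbf 1_{[1/2,\,2]}(z),\tag{1.1}$$
and accepts with probability $\min\{1,z^{d-1}\pi(y)/\pi(x)\}$. This is the default tuning in [10]. The resulting kernel $K_q$ is reversible with respect to $\pi$.

We study the random-scan version considered in [13]. Each of the walkers $X_1,\dots,X_N$ has a Poisson clock of rate one. When its clock rings, the walker makes a stretch move about another walker chosen uniformly. A unit of time, called a *sweep*, costs $N$ density evaluations on average. We write $\nu_t$ for the law of the ensemble at time $t$. The equilibrium is $\mu=\pi^{\otimes N}$.

#### 1.1.1 Finite Ensembles

For a class $\mathcal A$ of initial laws, set
$$t_{\rm mix}(\varepsilon;\mathcal A)=\inf\Big\{t:\ \sup_{\nu_0\in\mathcal A}\|\nu_t-\mu\|_{\rm TV}\le\varepsilon\Big\}.$$
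The first problem is to find this time for $\mathcal W_h=\{\nu_0:\nu_0\le e^{Nh}\mu\}$. This class includes independent draws from any law $\rho_0\le e^h\pi$.

#### 1.1.2 Large Ensembles

Huijser, Goodman and Brewer [13] showed that, for independent initial walkers, the empirical measure converges as $N\to\infty$ to the solution of
$$\partial_t\rho_t=\int(\rho_tK_q-\rho_t)\,\rho_t(dq).\tag{1.2}$$
The second problem is to determine how fast $\rho_t$ approaches $\pi$, and whether (1.2) describes the ensemble until it has mixed.

### 1.2 Summary of Contributions and Outline

- Section 2 treats finite ensembles. Theorem 2.3 is an entropy production inequality uniform in $N$. Theorem 2.4 gives upper and lower bounds on the mixing time that match in $h$ and $N$.
- Section 3 treats large ensembles. Theorem 3.1 proves exponential convergence for (1.2). Theorem 3.3 proves cutoff and time-uniform propagation of chaos.
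- Section 4 discusses limitations. All proofs are in two appendices.

### 1.3 Related Work

Experiments in [13] exhibit long transients of the stretch move, which are explained there heuristically. Chen [8] computes its high-dimensional scaling for Gaussian targets at stationarity. Tan and Chen [21] prove geometric ergodicity for affine-invariant ensemble Langevin dynamics and record the corresponding question for the stretch move as open. Quantitative rates for mean-field Langevin dynamics, with consequences for finite ensembles, appear in [24]. These Langevin results concern gradient-based diffusions. We know of no published mixing-time bound for the stretch move.

Equation (1.2) is of Boltzmann type, and our questions follow Kac's program [16]. In Kac's model the spectral gap is uniform in $N$ [15], but the entropy production constant is not [9, 22]. A uniform entropy bound therefore does not follow from a gap. Caputo and Parisi [7] prove one for recombination dynamics.

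Several ideas in the proofs have precedents. Cold starts for single chains were analyzed in [18, 19], and [19] also uses segments directed toward a central point. Combining a local inequality with an estimate for escaping a bad set is standard [1], as is using favorable coordinates to facilitate the others [6]. Tightening a defective entropy inequality with a Poincaré inequality goes back to [20]. Section 3 uses the relative entropy method [14, 23], and our cutoff location has the form known for independent chains [2].

### 1.4 Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Throughout,
$$n=d+1,\qquad \ell=\log(2d),\qquad r=\frac N{N-d-1}.$$
Thus $r\le d+2$ for $N\ge d+2$, and $r\le2$ for $N\ge2d+2$. We take $\pi$ upper semicontinuous and set $U=\log(\|\pi\|_\infty/\pi)$, a nonnegative convex function.

Relative entropy is denoted by $H(\cdot\,|\,\cdot)$, and $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Unless indicated otherwise, expectations over walkers refer to products of $\pi$. Finally,
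$$\Psi(a)=a\log a-a+1,\qquad \Delta(a,b)=(a-b)\log(a/b)\in[0,\infty],\qquad\Delta(0,0)=0.$$

## 2 The Stretch Move: Finite Ensembles

### 2.1 Dirichlet Forms and Entropy Production

With $y=q+z(x-q)$, define a measure $J_q$ on pairs of points by
$$\int\Theta\,dJ_q=\int_{1/2}^1\int\Theta(x,y)\min\{\pi(x),z^{d-1}\pi(y)\}\,dx\,\varphi(z)\,dz.$$
By reversibility, the Dirichlet form and the entropy production of $K_q$ are
$$\mathcal E_q(f)=\int(f(x)-f(y))^2\,dJ_q,\qquad \mathcal D_q(f)=\int\Delta(f(x),f(y))\,dJ_q\ \ge\ 4\,\mathcal E_q(\sqrt f).$$
For a tuple $Q$ of pivots, $\mathcal E_Q$ and $\mathcal D_Q$ denote the sums over $q\in Q$. For a function of several walkers, $\mathcal E_{ij}$ is obtained by applying $\mathcal E_{X_j}$ in the variable $X_i$ and integrating out the other variables. We define $\mathcal D_{ij}$ in the same way.

The ensemble has generator $\mathcal L=(N-1)^{-1}\sum_{i\ne j}(K_{ij}-I)$, where $K_{ij}$ moves $X_i$ about $X_j$. The density $f_t=d\nu_t/d\mu$ satisfies
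$$\frac d{dt}\operatorname{Ent}f_t=-\mathcal D^N(f_t),\qquad \mathcal D^N=\frac1{N-1}\sum_{i\ne j}\mathcal D_{ij}.\tag{2.1}$$

### 2.2 Inequalities for a Simplex of Pivots

Fix $\eta\in[1/(6d),1/2]$ and set
$$L=C_0d,\qquad\Lambda=C_1d^2/\eta,$$
where $C_0$ and then $C_1$ are sufficiently large universal constants.

A *simplex* is a tuple $Q=(q_1,\dots,q_n)$ of affinely independent points of $\{\pi>0\}$. Every $p\in\mathbb R^d$ has barycentric coordinates $b(p)$, defined by $p=\sum_jb_j(p)q_j$ and $\sum_jb_j(p)=1$. We call $Q$ *wide* if
$$\pi\{p:|b(p)|_1\le\Lambda\}\ge2/3.$$
We call $Q$ *good* if it is wide and $U(q_j)\le2L$ for all $j$.

**Proposition 2.1 (One Walker with Good Pivots).** *If $Q$ is good, then*
$$\operatorname{Var}f\lesssim\Lambda^2d^4\,\mathcal E_Q(f)\qquad\text{for }f\in L^2(\pi),\tag{2.2}$$
$$\operatorname{Ent}f\lesssim\Lambda^2d^5\ell\,\mathcal D_Q(f)\qquad\text{for }f\ge0\text{ of finite entropy}.\tag{2.3}$$

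**Proposition 2.2 (Escape from Bad Pivots).** *Let $F(X_0,\dots,X_n)$ be square integrable and let $Q=(X_1,\dots,X_n)$. Then*
$$\mathbb E\big[F^2\mathbf 1_{\{Q\text{ not good}\}}\big]\le\eta\,\mathbb EF^2+C\Lambda^2d^4\sum_{j=1}^n\mathcal E_{0j}(F)+Cd^8\sum_{i\ne j}\mathcal E_{ij}(F).$$

Proposition 2.2 involves only $d+2$ walkers, whose moves make up a fraction of order $d/N$ of all moves. This gain will compensate for a loss of $\log\|f\|_\infty\le Nh$ in passing from squares to entropy.

### 2.3 Main Results: Burn-In with a Finite Ensemble

**Theorem 2.3 (Entropy Production, Uniformly in the Ensemble Size).** *Let $\pi$ be log-concave and $N\ge d+2$. Every probability density $f\le e^{Nh}$ with respect to $\mu$ satisfies*
$$\operatorname{Ent}f\le Cr^2d^{10}(h+\ell)\,\mathcal D^N(f),$$
*where $C$ is universal. Consequently, for $\nu_0\in\mathcal W_h$,*
$$H(\nu_t|\mu)\le\exp\Big(-\frac t{Cr^2d^{10}(h+\ell)}\Big)H(\nu_0|\mu).$$

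**Theorem 2.4 (Mixing Time: Upper and Lower Bounds).** *Let $\pi$ be log-concave and $N\ge d+2$. For $h\ge0$ and $\varepsilon\in(0,1)$,*
$$t_{\rm mix}(\varepsilon;\mathcal W_h)\lesssim r^2d^{10}\Big(h\log\frac2\varepsilon+\ell\log\frac N\varepsilon\Big).$$
*Conversely, for $h\ge3$,*
$$t_{\rm mix}(1/4;\mathcal W_h)\ge\max\Big\{\frac{h-5}2,\ \log\lfloor\sqrt N\rfloor\Big\}.$$

**Remark 2.5 (Dependence on Conditioning).** Suppose that $\alpha I\preceq\nabla^2U\preceq\beta I$ and $\kappa=\beta/\alpha$. Independent Gaussian initial walkers, centered at the mode with covariance $\beta^{-1}I$, give $h=\frac d2\log\kappa$. For the uniform law on a convex body lying between two balls with ratio of radii $\kappa$, uniform initialization in the inner ball gives $h=d\log\kappa$. In both cases, for $N\ge2d+2$, the whole ensemble mixes in
$$O\big(d^{11}\log\kappa+d^{10}\ell\log N\big)$$
sweeps.

**Remark 2.6 (On the Assumptions).** The restriction $f\le e^{Nh}$ cannot be dropped. A constant independent of $h$ would give a mixing time logarithmic in $h$, contradicting the lower bound. The condition $N\ge d+2$ is also necessary: stretch moves preserve the affine hull of the ensemble and, for $N=d+1$, its orientation.

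**Remark 2.7 (Comparison to Spectral Gap Bounds).** A spectral gap $\lambda$ for $\mathcal L$ yields $t_{\rm mix}(1/4;\mathcal W_h)\lesssim(1+Nh)/\lambda$. Even when $\lambda$ is uniform in $N$, this amounts to order $N^2h$ density evaluations. For fixed $d$, Theorem 2.4 gives the correct order $N(h+\log N)$. Linearizing Theorem 2.3 at $f=1$ also gives a spectral gap.

## 3 The Stretch Move: Large Ensembles

### 3.1 The Mean-Field Equation

Write $K_\rho=\int K_q\,\rho(dq)$ and $g_t=d\rho_t/d\pi$. Equation (1.2) becomes $\dot g_t=(K_{\rho_t}-I)g_t$. Picard iteration in $L^1(\pi)$ gives a unique global solution among probability densities, and
$$\frac d{dt}H(\rho_t|\pi)=-\mathcal D^\infty(\rho_t),\qquad\mathcal D^\infty(\rho)=\int\mathcal D_q\Big(\frac{d\rho}{d\pi}\Big)\rho(dq).\tag{3.1}$$

**Theorem 3.1 (Convergence of the Mean-Field Equation).** *Let $\pi$ be log-concave and $T=Cd^{10}\ell$, with $C$ a sufficiently large universal constant. Every $\rho$ with $H(\rho|\pi)<\infty$ satisfies*
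$$\min\{H(\rho|\pi),1\}\le T\,\mathcal D^\infty(\rho).$$
*If $H_0=H(\rho_0|\pi)<\infty$, then $H(\rho_t|\pi)\le H_0\,e^{H_0-t/T}$ for all $t\ge0$.*

### 3.2 Entropy Relative to the Mean-Field Solution

For $M>1$, let $\mathcal P_M$ be the class of laws $\rho_0^{\otimes N}$ with $M^{-1}\pi\le\rho_0\le M\pi$.

**Proposition 3.2 (Growth of Correlations).** *There is $C=C(\pi,M)$ such that, for all $N\ge d+2$, $\nu_0\in\mathcal P_M$ and $t\ge0$,*
$$H(\nu_t|\rho_t^{\otimes N})\le(1+t)^C.$$

This bounds the entropy of the whole ensemble, without normalization by $N$.

### 3.3 Main Results: Cutoff and Propagation of Chaos

Let $\gamma$ be the spectral gap of $I-K_\pi$ in $L^2(\pi)$. The kernel $K_\pi$ describes a single walker whose pivots are fresh samples from $\pi$.

**Theorem 3.3 (Cutoff and Time-Uniform Propagation of Chaos).** *Fix a log-concave $\pi$ and $M>1$. For every $\varepsilon\in(0,1)$,*
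$$t_{\rm mix}(\varepsilon;\mathcal P_M)=(1+o(1))\,\frac{\log N}{2\gamma}\qquad\text{as }N\to\infty.$$
*Moreover, there is $C=C(\pi,M)$ such that, for $N\ge d+2$ and $\nu_0\in\mathcal P_M$, the law $\nu_t^{(k)}$ of any $k$ walkers satisfies*
$$\sup_{t\ge0}H\big(\nu_t^{(k)}\big|\rho_t^{\otimes k}\big)\le C\,\frac{k(\log N)^C}N.$$

**Remark 3.4 (Dependence on Dimension).** We show in Appendix B that $\gamma\gtrsim d^{-9}$. If $\pi$ is uniform on a convex body, a linear test function gives
$$\gamma\le2\int_0^1(1-z)^2z^{d-1}\,dz\le4d^{-3}.$$
Hence a polynomial factor in $d$ is unavoidable in Theorem 2.4.

## 4 Conclusions, Discussion, and Future Directions

For log-concave targets, enlarging the ensemble adds only logarithmically many sweeps to the burn-in. Under the assumptions of Theorem 3.3, the interacting walkers mix, to first order, as fast as independent walkers supplied with exact pivots.

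Three questions remain open. First, we do not expect the power $d^{10}$ to be optimal; our lower bound is $d^3$. Second, we analyze random scans, and the proof does not cover the fixed-order and split-ensemble schedules of [10, 11]. Third, Theorems 2.3, 2.4 and 3.1 cover initialization in a small ball, but the proof of cutoff needs an initial density ratio bounded below.

## Appendix A. Proofs: Section 2

### A.1 Preliminaries

We use the following known results.

- **(F1)** [4] Let $Y$ be a log-concave random vector and $\|\cdot\|$ a seminorm. If $\mathbb P(\|Y\|\le a)\ge2/3$, then $(\mathbb E\|Y\|^2)^{1/2}\lesssim a$. In particular, $(\mathbb E\|Y\|^2)^{1/2}\lesssim\mathbb E\|Y\|$.
- **(F2)** [3, 17] For log-concave $X$, smooth $f$ and any Euclidean norm with dual norm $\|\cdot\|_*$, we have $\operatorname{Var}f(X)\lesssim\mathbb E\|X-\mathbb EX\|^2\ \mathbb E\|\nabla f(X)\|_*^2$.
- **(F3)** [5, Chapters 3 and 4] Under a product measure, variance and entropy are at most the sums of their expected one-coordinate versions. If $B$ is a uniform $k$-subset of the $N$ coordinates, Han's inequality gives $\mathbb E_B\operatorname{Ent}(\mathbb E[f|X_B])\le\frac kN\operatorname{Ent}f$.
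- **(F4)** [5, Chapter 4] For $c>0$, $\operatorname{Ent}f\le\mathbb E[f\log(f/c)-f+c]$. Also, $\mathbb E_\nu S\le H(\nu|\bar\nu)+\log\mathbb E_{\bar\nu}e^S$.

Identities (2.1) and (3.1) are understood in integrated form. To justify them, replace $\Psi'=\log$ by its truncation to $[-k,k]$, differentiate the resulting functional, and let $k\to\infty$ by monotone convergence.

If the mode of $\pi$ is placed at the origin, then $U(x/2)\le U(x)/2$, so $\int e^{U/2}d\pi\le2^d$. Markov's inequality gives
$$\pi(U>8d)<1/12.\tag{A.1}$$

Let $Q=(q_1,\dots,q_k)$, with $k\le n$, be pivots in $\{\pi>0\}$. Define
$$\Phi_ux=\frac{x+\sum_ju_jq_j}{1+\sum_ju_j},\qquad\mathcal T=\{u\in\mathbb R_+^k:|u|_1\le1/L\},\qquad w=\min\Big\{\pi,\ e^{2L}\min_j\pi(q_j)\Big\}.$$
For a good simplex, $w=\pi$. In general, log-concavity gives
$$\pi(\Phi_ux)\ge e^{-6}w(x)\qquad\text{if }u\ge0,\ |u|_1\le3/L.\tag{A.2}$$
For these $u$, the Jacobian of $\Phi_u^{-1}$ is $(1+|u|_1)^d\in[1,e]$.

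Given $u\in\mathcal T$, obtain $u^{(j)}$ by replacing $u_j$ with an independent uniform variable on $[1/L,2/L]$. The points $y=\Phi_ux$ and $y'=\Phi_{u^{(j)}}x$ satisfy
$$y'=q_j+z(y-q_j),\qquad z=\frac{1+|u|_1}{1+|u^{(j)}|_1}\in[1-2/L,\,1].$$
The variable $z$ has density $\lesssim d$, and $z^{d-1}\ge1/2$. Changing variables from $x$ to $y$ gives, for every $\Theta\ge0$,
$$\mathbb E\int\Theta(y,y')\min\{\pi(y),\pi(y')\}\,dx\lesssim d\int\Theta\,dJ_{q_j}.\tag{A.3}$$

**Lemma A.1 (Moves Toward the Pivots).** *If $u,u'\in\mathcal T$ differ only in coordinate $j$, then*
$$\int(f\circ\Phi_u-f\circ\Phi_{u'})^2w\,dx\lesssim d\,\mathcal E_{q_j}(f).$$
*For every $u\in\mathcal T$, we have $\int(f\circ\Phi_u-f)^2w\,dx\lesssim d^2\mathcal E_Q(f)$.*

*Proof.* Compare both $u$ and $u'$ with the same $u^{(j)}$, and apply (A.2) and (A.3). For the second claim, pass from $0$ to $u$ one coordinate at a time and use Cauchy–Schwarz. ∎

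### A.2 Good Pivots

*Proof of (2.2).* By truncation we may take $f$ bounded. Let $s_j^2=\operatorname{Var}_\pi b_j>0$. By (F1),
$$\sum_js_j\lesssim\int|b|_1\,d\pi\lesssim\Lambda.$$
Set $\tau_j=s_j/(L\sum_ks_k)$ and $u_j=\tau_j\xi_j$. Here the $\xi_j$ are independent, with a fixed smooth density supported in $[0,1]$ and having finite Fisher information. Then $u\in\mathcal T$. Put $\tilde f(x)=\mathbb E_uf(\Phi_ux)$.

For $v\in\mathbb R^d$, let $c(v)=b(v)-b(0)$, so that $\sum_jc_j(v)=0$ and $\sum_jc_j(v)q_j=v$. Then $\Phi_u(x+v)=\Phi_{u+c(v)}x$. Translating $x$ thus translates the smooth density of $u$, so $\tilde f$ is smooth. The scores of the $u_j$ are independent and centered, with variances $\lesssim\tau_j^{-2}$. By Cauchy–Schwarz,
$$|\partial_v\tilde f(x)|^2\lesssim\|v\|^2\operatorname{Var}_uf(\Phi_ux),\qquad\text{where }\|v\|^2=\sum_j\frac{c_j(v)^2}{\tau_j^2}.$$

For $X\sim\pi$,
$$\mathbb E\|X-\mathbb EX\|^2=nL^2\Big(\sum_js_j\Big)^2\lesssim d^3\Lambda^2.$$
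By (F3) and Lemma A.1, $\int\operatorname{Var}_uf(\Phi_ux)\,d\pi\lesssim d\,\mathcal E_Q(f)$. Hence (F2) gives $\operatorname{Var}\tilde f\lesssim\Lambda^2d^4\mathcal E_Q(f)$. Finally, $\int(f-\tilde f)^2d\pi\lesssim d^2\mathcal E_Q(f)$ by Lemma A.1. ∎

*Proof of (2.3).* Normalize $\int f\,d\pi=1$, and set
$$V=\operatorname{Var}\sqrt f,\qquad m=\int_{\{f>2\}}f\,d\pi.$$
Since $\int(\sqrt f-1)^2d\pi\le2V$, we have $m\lesssim V$. In view of (2.2), it suffices to prove
$$\operatorname{Ent}f\lesssim d\,\mathcal D_Q(f)+d\ell\,V.\tag{A.4}$$

Let $A=4\|\pi\|_\infty$, and define $F=\max\{1,f\pi/A\}$ on all of $\mathbb R^d$. On $\{F>1\}$ we have $AF=f\pi$ and $f>4$. Thus $A\int(F-1)\,dx\le m$.

Where $f\le4$, we have $\Psi(f)\lesssim(\sqrt f-1)^2$. Where $f>4$, we have $\log f\le\min\{\log f,U\}+\log(4F)$. Therefore
$$\operatorname{Ent}f\lesssim V+I_1+I_2,\qquad I_1=\int_{\{f>4\}}f\min\{\log f,U\}\,d\pi,\qquad I_2=A\int F\log F\,dx.$$
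We bound the two terms using the elementary inequality
$$a\log_+(a/b)\le\Delta(a,b)+a.\tag{A.5}$$

*The energy term $I_1$.* The region $\{U\le4L\}$ contributes at most $4Lm$. Suppose $f(x)>4$ and $4L<U(x)<\infty$. For $z\in[1/2,3/4]$, let $y=q_1+z(x-q_1)$. Convexity gives $U(y)\le\frac78U(x)$, and so
$$R:=z^d\pi(y)/\pi(x)\ge e^{U(x)/16}.$$
In particular, this move is always accepted.

If $f(y)\le2$, then $\log f(x)\le2\log(f(x)/f(y))$. If $f(y)>2$, we use instead
$$\tfrac1{16}f(x)U(x)\le f(x)\log\frac{f(x)}{f(y)}+f(x)\log\frac{Rf(y)}{f(x)}\le f(x)\log\frac{f(x)}{f(y)}+Rf(y).$$
In both cases, (A.5) gives
$$f(x)\min\{\log f(x),U(x)\}\lesssim\Delta(f(x),f(y))+f(x)+Rf(y)\mathbf 1_{\{f(y)>2\}}.$$
Integrate over these $x$, using $R\pi(x)\,dx=\pi(y)\,dy$, and average over $z$. We obtain $I_1\lesssim\mathcal D_{q_1}(f)+dm$.

*The concentration term $I_2$.* Let $u$ be uniform on $[0,\tau]^n$, with $\tau=1/(nL)$, and set $\bar F(x)=\mathbb E_uF(\Phi_ux)$. Tensorization of entropy in $u$, integrated over $x$, gives
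$$I_2\le A\int\bar F\log\bar F\,dx+A\sum_{j=1}^n\int\mathbb E_u\operatorname{Ent}_{u_j}F(\Phi_ux)\,dx.\tag{A.6}$$

Fix $j$ and write $y=\Phi_ux$, $y'=\Phi_{u^{(j)}}x$. Since $y'$ does not depend on $u_j$, we may apply (F4) with $c=F(y')$. For $a,c\ge1$,
$$a\log(a/c)-a+c\le\Delta(a,c)\mathbf 1_{\{a>c\}}+c-1.$$
Also $\pi(y')\ge e^{-4}\pi(y)$, because $U(q_j)\le2L$. If $F(y)>F(y')$, then $AF(y)=f(y)\pi(y)$ and $AF(y')\ge e^{-4}f(y')\pi(y)$. In that case (A.5) yields
$$A\,\Delta(F(y),F(y'))\le\pi(y)\big[\Delta(f(y),f(y'))+5f(y)\mathbf 1_{\{f(y)>4\}}\big].$$
By (A.3), the $j$th summand in (A.6) is $\lesssim d\,\mathcal D_{q_j}(f)+m$.

It remains to bound the first term in (A.6). Let $D=|\det(q_1-q_n,\dots,q_d-q_n)|$. For fixed $\sigma=|u|_1\le1/L$, the map $(u_1,\dots,u_d)\mapsto\Phi_ux$ is affine with Jacobian $D(1+\sigma)^{-d}$. Integrating over $\sigma$ shows that $\Phi_ux$ has density at most $e\tau^{-n}/D$. Wideness gives $2/3\le\|\pi\|_\infty D(2\Lambda)^d$. Since $\int(F-1)\,dx\le1/A$,
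$$\bar F\le1+2\tau^{-n}(2\Lambda)^d,\qquad\text{so}\qquad\log\|\bar F\|_\infty\lesssim d\ell.$$
Using $a\log a\le(a-1)(1+\log a)$ for $a\ge1$, we conclude that $A\int\bar F\log\bar F\,dx\lesssim d\ell\,m$. This proves (A.4). ∎

### A.3 Bad Pivots

The next three lemmas treat unequal energies, a wide simplex at high energy, and a flat simplex.

**Lemma A.2 (Unequal Energies).** *If $\pi(q)>0$, then*
$$\int_{\{U>U(q)+L\}}f^2\,d\pi\le C\,\mathcal E_q(f)+2e^{-L/8}\int f^2\,d\pi.$$

*Proof.* For $x$ in this region and $z\in[1/2,3/4]$, the point $y=q+z(x-q)$ satisfies
$$z^d\pi(y)\ge2^{-d}e^{L/4}\pi(x)\ge e^{L/8}\pi(x).$$
Integrate $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ over the region, change variables in the last term, and average over $z$. ∎

**Lemma A.3 (High Energy).** *Let $Q$ be wide and $S=\{x:U(x)>L,\ w(x)=\pi(x)>0\}$. Then*
$$\int_Sf^2\,d\pi\le C\Lambda^2d^4\,\mathcal E_Q(f)+\frac\eta4\int f^2\,d\pi.$$

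*Proof.* By (A.1), there is a point $p$ with $U(p)\le8d$ and $|b(p)|_1\le\Lambda$. Set
$$\delta=\frac1{L\Lambda},\qquad Tx=\frac{x+\delta p}{1+\delta},\qquad u=\delta\,b(p)^+,\qquad u'=\frac{\delta\,b(p)^-}{1+\delta}.$$
Then $u,u'\in\mathcal T$ and $\Phi_ux=\Phi_{u'}Tx$. With $G=|f\circ\Phi_u-f|+|f\circ\Phi_{u'}-f|$, Lemma A.1 gives
$$|f(Tx)-f(x)|\le G(x)+G(Tx),\qquad\int G^2w\,dx\lesssim d^2\mathcal E_Q(f).$$

Let $m$ be the least integer for which $\theta:=m\log(1+\delta)\ge\ell/(4d)$. Then $\theta\le\ell/(2d)\le1$ and $m\lesssim\Lambda\ell$. For $k\le m$, the Jacobian of $T^k$ is at least $(2d)^{-1/2}$. For $x\in S$, convexity gives $U(T^kx)\le U(x)$, and hence $w(T^kx)\ge\pi(x)$. Telescoping,
$$\int_S(f\circ T^m-f)^2\,d\pi\lesssim m^2d^{5/2}\mathcal E_Q(f)\lesssim\Lambda^2d^4\mathcal E_Q(f).$$

On $S$ we also have $U(x)-U(T^mx)\ge(1-e^{-\theta})(L-8d)\ge\theta L/4$. Therefore
$$\int_S(f\circ T^m)^2\,d\pi\le(2d)^{1/2-C_0/16}\int f^2\,d\pi\le\frac\eta8\int f^2\,d\pi$$
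for large $C_0$. The last two displays prove the claim. ∎

**Lemma A.4 (Inflating a Flat Simplex).** *Let $Q=(q_1,\dots,q_d)$ lie in $\{\pi>0\}$, let $U(p)\le8d$, and suppose that $p,q_1,\dots,q_d$ are affinely independent. Write $x=ap+\sum_j\beta_jq_j$, where $a+\sum_j\beta_j=1$. For $0<s\le1/(2d)$, set*
$$R=\{x:0<a\le1/(2d),\ \beta_j>-1\text{ for all }j\},\qquad S=\{x\in R:a\le s,\ w(x)=\pi(x)\}.$$
*Then*
$$\int_Sf^2\,d\pi\lesssim d^8\mathcal E_Q(f)+sd\int_Rf^2\,d\pi.$$

*Proof.* For $\lambda\ge1$, define on $\{a>0\}$ the injective map
$$T_\lambda x=\frac{x+(\lambda-1)ap}{1+(\lambda-1)a}.$$
It sends the homogeneous coordinates $(a,\beta)$ to $(\lambda a,\beta)$. Thus $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$, and the Jacobian is $\lambda(1+(\lambda-1)a)^{-d-1}$.

Suppose $x\in R$ and $\lambda a\le1/(2d)$. Then $T_\lambda x\in R$, the Jacobian is at least $\lambda/e$, and $U(T_\lambda x)\le U(x)+4$. Hence, for $\Theta\ge0$,
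$$\int_{S\cap\{\lambda a\le1/(2d)\}}\Theta(T_\lambda x)\,\pi(dx)\lesssim\lambda^{-1}\int_R\Theta\,w\,dx.\tag{A.7}$$

*One step.* Let $\tau=1/(dL)$, and define $G(x)^2=\mathbb E_u(f(\Phi_ux)-f(x))^2$ for $u$ uniform on $[0,\tau]^d$. By Lemma A.1, $\int G^2w\,dx\lesssim d^2\mathcal E_Q(f)$.

Put $m=\lceil12d^2L\rceil$. For $x\in R$, we have $|\beta|_1\le3d$ and
$$x':=T_{2^{1/m}}x=\Phi_cx,\qquad c=-(1-2^{-1/m})\beta,\qquad|c|_1\le\tau/4.$$
With $\bar c=\sum_jc_j$, we have $\Phi_ux'=\Phi_{c+(1+\bar c)u}x$. The cube $c+(1+\bar c)[0,\tau]^d$ has volume at most $2\tau^d$. Its intersection with $[0,\tau]^d$ has volume at least
$$\tau^d\big(1-|c|_1/\tau-d|\bar c|\big)\ge\tau^d/2.$$
Comparing both $f(x)$ and $f(x')$ with $f(\Phi_ux)$ for $u$ in this intersection gives
$$|f(x)-f(x')|\le2G(x)+2G(x').$$

*The whole path.* For $x\in S$, let $l(x)\ge0$ be the largest integer with $2^la\le1/(2d)$. Set $x_k=T_{2^{k/m}}x$ for $0\le k\le ml(x)$. By Cauchy–Schwarz,
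$$\big(f(x)-f(x_{ml(x)})\big)^2\lesssim m\sum_{k=0}^{ml(x)}2^{k/(2m)}G(x_k)^2.$$
By (A.7), the integral of the right side over $S$ is
$$\lesssim m\sum_{k\ge0}2^{-k/(2m)}\int G^2w\,dx\lesssim m^2d^2\mathcal E_Q(f)\lesssim d^8\mathcal E_Q(f).$$
Finally, $2^{l(x)}>1/(4ds)$. Applying (A.7) on each set $\{l(x)=l\}$ and summing the geometric series gives
$$\int_Sf(x_{ml(x)})^2\,d\pi\lesssim sd\int_Rf^2\,d\pi.\qquad∎$$

*Proof of Proposition 2.2.* Let $O$ be the event that $U(X_i)>U(X_j)+L$ for some $0\le i,j\le n$. Lemma A.2 and a union bound give, for large $C_0$,
$$\mathbb E[F^2\mathbf 1_O]\le\frac\eta4\mathbb EF^2+C\sum_{i\ne j}\mathcal E_{ij}(F).$$
Outside $O$, we have $w(X_i)=\pi(X_i)$ for every choice of pivots among the other walkers.

If $Q$ is wide but not good and $O$ fails, then $U(X_0)>L$. By Lemma A.3, applied in the variable $X_0$, this case contributes at most
$$\frac\eta4\mathbb EF^2+C\Lambda^2d^4\sum_j\mathcal E_{0j}(F).$$

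If $Q$ is not wide, then (A.1) gives $\pi\{p:U(p)\le8d,\ |b(p)|_1>\Lambda\}\ge1/4$. By Fubini's theorem, the remaining contribution is at most
$$4\sup_{p:\,U(p)\le8d}\mathbb E\big[F^2\mathbf 1_{O^c}\mathbf 1_{\{|b(p)|_1>\Lambda\}}\big].\tag{A.8}$$
Fix such a $p$, and consider the disjoint events
$$R_i=\{b_i(p)\ge2d,\ b_i(p)>b_j(p)\text{ for all }j\ne i\},\qquad1\le i\le n.$$
We have $|b|_1\le4d\max_ib_i$, and ties have probability zero. So, up to a null set, $|b(p)|_1>\Lambda$ implies that some $R_i$ occurs with $b_i(p)\ge\Lambda/(4d)$.

Apply Lemma A.4 to $x=X_i$, with the other $d$ vertices of $Q$ as pivots and $s=4d/\Lambda$. In its coordinates, $b_i(p)=1/a$ and $b_j(p)=-\beta_j/a$. The section of $R_i$ is therefore exactly $R$. Summing over $i$ and using disjointness bounds (A.8) by
$$Cd^8\sum_{i\ne j}\mathcal E_{ij}(F)+\frac{Cd^2}\Lambda\,\mathbb EF^2.$$
The constant $C$ does not depend on $C_1$, so the last coefficient is at most $\eta/2$ when $C_1$ is large. ∎

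### A.4 Proofs of the Main Results in Section 2

*Proof of Theorem 2.3.* Take $\eta=1/(2r)$, so that $\Lambda\lesssim rd^2$. Let $B$ be a uniform $n$-subset of the walkers, and let $\operatorname{Ent}_{B^c}$ denote entropy in the remaining variables. The chain rule and Han's inequality give
$$r^{-1}\operatorname{Ent}f\le\mathbb E_B\mathbb E\operatorname{Ent}_{B^c}f.\tag{A.9}$$
Write $\bar{\mathcal D}=\mathcal D^N(f)/N$. This is the average of $\mathcal D_{ij}(f)$ over ordered pairs.

When $X_B$ is good, tensorize over $i\notin B$ and apply (2.3) to each walker. This gives
$$\mathbb E_B\mathbb E\big[\mathbf 1_{\{X_B\text{ good}\}}\operatorname{Ent}_{B^c}f\big]\lesssim(N-n)\,r^2d^{10}\ell\,\bar{\mathcal D}.\tag{A.10}$$

Otherwise, use (F4) with $c=1$, which gives $\operatorname{Ent}_{B^c}f\le\mathbb E[\Psi(f)\,|\,X_B]$. Put $F=\sqrt{\Psi(f)}$, so that $\mathbb EF^2=\operatorname{Ent}f$. At $a=s^2\ne1$, the squared derivative of $s\mapsto\sqrt{\Psi(s^2)}$ is
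$$\frac{a\log^2a}{\Psi(a)}\lesssim1+\log_+a.$$
Since $f\le e^{Nh}$, it follows that
$$\mathcal E_{ij}(F)\lesssim(1+Nh)\,\mathcal E_{ij}(\sqrt f)\lesssim(1+Nh)\,\mathcal D_{ij}(f).$$
Apply Proposition 2.2 to $B$ and one further uniformly chosen walker, with all other walkers fixed. Averaging gives
$$\mathbb E_B\mathbb E\big[\mathbf 1_{\{X_B\text{ not good}\}}\operatorname{Ent}_{B^c}f\big]\le\frac{\operatorname{Ent}f}{2r}+C(r^2d^9+d^{10})(1+Nh)\bar{\mathcal D}.\tag{A.11}$$

Insert (A.10) and (A.11) into (A.9) and absorb the entropy term. The first claim follows from $r(N-n)=N$ and $r\le3d$. The second follows from (2.1), because $f_t=e^{t\mathcal L}f_0\le e^{Nh}$. ∎

*Proof of Theorem 2.4.*

*Upper bound.* Let $K=Cr^2d^{10}$ be the factor in Theorem 2.3. We first show how to halve $h$.

Suppose $h>5\ell$, so that $Nh\ge8$, and let $\delta\le1/2$. At time $t=2Kh\log(8/\delta)$, we have $\operatorname{Ent}f_t\le\delta Nh/8$. Since $\Psi(a)\ge a(\log a-1)$, the set $\{f_t>e^{Nh/4}\}$ has $\nu_t$-probability at most $\delta$. Conditioning on its complement changes $\nu_t$ by at most $\delta$ in total variation and produces a law in $\mathcal W_{h/2}$.

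Repeat this with $h_k=2^{-k}h$ and $\delta_k=2^{-k-2}\varepsilon$, for $k=0,1,\dots$, until $h_k\le5\ell$. The total time is $\lesssim Kh\log(2/\varepsilon)$. Since Markov kernels contract total variation, the total error is at most $\varepsilon/2$.

The resulting law lies in $\mathcal W_{5\ell}$. After a further time $6K\ell\log(10N\ell/\varepsilon^2)$, its entropy is at most $\varepsilon^2/2$. Pinsker's inequality and $\ell\le N$ complete the bound.

*Lower bound in $N$.* Let $m=\lfloor\sqrt N\rfloor$, and choose a set $S$ with $\pi(S)=e^{-mh}$. Start from $\mu$ conditioned on $X_1,\dots,X_m\in S$. This law belongs to $\mathcal W_h$. For $t\le\log m$, one of these $m$ clocks has not yet rung with probability at least $1-1/e$. Under $\mu$, the probability that one of these walkers lies in $S$ is at most $me^{-mh}\le e^{-3}$. The total variation distance therefore exceeds $1/4$.

*Lower bound in $h$.* Choose an affine function $Y$ on $\mathbb R^d$ whose log-concave density under $\pi$ has maximum one, attained at zero, and for which $\pi(Y\ge0)\ge1/2$. Its survival function is log-concave, so for $\delta=4e^{-h}\le1$,
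$$\pi(|Y|\le\delta)\ge\tfrac12(1-e^{-\delta})\ge e^{-h}.$$
Start the walkers independently from $\pi$ conditioned on $|Y|\le\delta$.

A move of $X_i$ about $X_j$ increases $|Y(X_i)|$ by at most $|Y(X_i)|+|Y(X_j)|$. Hence $W=\sum_i|Y(X_i)|$ satisfies $\mathcal LW\le2W$. By exchangeability, $\mathbb E_{\nu_t}|Y(X_1)|\le\delta e^{2t}$. For $t\le(h-5)/2$, this gives $\nu_t(|Y(X_1)|>1/8)\le1/4$, whereas $\pi(|Y|>1/8)\ge3/4$. ∎

## Appendix B. Proofs: Section 3

Throughout this appendix we take $\eta=1/4$, so that $\Lambda\lesssim d^2$.

### B.1 The Mean-Field Equation

*Proof of Theorem 3.1.* Let $g=d\rho/d\pi$, and let $P$ be the probability that $Q\sim\rho^{\otimes n}$ is good. Averaging (2.3) over $Q$ gives
$$P\,H(\rho|\pi)\lesssim d^{10}\ell\,\mathcal D^\infty(\rho).$$
For $F=\prod_{i=0}^n\sqrt{g(X_i)}$, we have $\mathbb EF^2=1$ and $\mathcal E_{ij}(F)\le\mathcal D^\infty(\rho)/4$. Proposition 2.2 therefore gives
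$$1-P\le\tfrac14+Cd^{10}\mathcal D^\infty(\rho).$$
Using the first bound when $P\ge1/2$ and the second otherwise proves the inequality.

Define $\chi(a)=a$ for $a\le1$ and $\chi(a)=e^{a-1}$ for $a>1$. Then $\chi'(a)\min\{a,1\}=\chi(a)$. By (3.1), $\chi(H(\rho_t|\pi))\le e^{-t/T}\chi(H_0)$. The result follows from $a\le\chi(a)\le ae^a$. ∎

Proposition 2.2 with $F=1$ shows that $Q\sim\pi^{\otimes n}$ is good with probability at least $3/4$. Averaging (2.2) then gives $\gamma\gtrsim d^{-9}$.

From now on, $M^{-1}\le g_0\le M$ and constants may depend on $\pi$ and $M$. Since $g_t$ is obtained from $g_0$ by a Markov operator, it obeys the same bounds. Set $v_t=g_t-1$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Each $K_q$ is a contraction, so
$$\dot v_t=(K_\pi-I)v_t+R_t,\qquad\|R_t\|=\|(K_{\rho_t}-K_\pi)v_t\|\le\|v_t\|_{L^1(\pi)}\|v_t\|.\tag{B.1}$$
Theorem 3.1 and Pinsker's inequality give $\int_0^\infty\|v_t\|_{L^1(\pi)}\,dt\le C$. By Grönwall's inequality,
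$$\|v_t\|\le C\|v_0\|e^{-\gamma t}.\tag{B.2}$$

### B.2 Growth of Correlations

*Proof of Proposition 3.2.* Write $\bar\nu_t=\rho_t^{\otimes N}$, $\bar f_t=\prod_ig_t(X_i)$ and $\mathcal H_t=H(\nu_t|\bar\nu_t)$. All densities are bounded above and below, so we may differentiate. Using reversibility and $\mathcal L\log\psi\le\mathcal L\psi/\psi$ for $\psi=f_t/\bar f_t$, we get
$$\dot{\mathcal H}_t\le\mathbb E_{\nu_t}\frac{\mathcal L\bar f_t-\partial_t\bar f_t}{\bar f_t}=\mathbb E_{\nu_t}S,$$
where
$$S=\frac1{N-1}\sum_{i\ne j}\phi(X_i,X_j),\qquad\phi(x,q)=\frac{(K_q-K_{\rho_t})v_t(x)}{g_t(x)}.$$
The function $\phi$ has mean zero under $\rho_t$ in each variable separately. Moreover,
$$|\phi|\le M^2,\qquad\sup_q\|\phi(\cdot,q)\|_{L^2(\rho_t)}\le\sigma_t:=2\sqrt M\,\|v_t\|.$$

We bound $\mathbb E_{\bar\nu_t}e^{\lambda S}$ by decoupling. Let $I$ be a uniformly random subset of $\{1,\dots,N\}$, and put $Z=\sum_{j\notin I}\phi(\cdot,X_j)$. Then
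$$S=\mathbb E_I\,\frac4{N-1}\sum_{i\in I}Z(X_i).$$
A centered variable $\xi$ with $|\xi|\le a$ satisfies $\mathbb Ee^\xi\le\exp(e^a\mathbb E\xi^2)$. Jensen's inequality and integration over the walkers in $I$ therefore give
$$\mathbb E_{\bar\nu_t}e^{\lambda S}\le\mathbb E_I\mathbb E_{\bar\nu_t}\exp\Big(64\lambda^2e^{4\lambda M^2}\|Z\|_{L^2(\rho_t)}^2/N\Big).$$

Given $I$, the function $Z$ is a sum of at most $N$ independent centered elements of $L^2(\rho_t)$, each of norm at most $\sigma_t$. Its norm has mean at most $\sigma_t\sqrt N$. By the bounded differences inequality [5, Theorem 6.2], the norm is sub-Gaussian on that scale. Hence $\mathbb E_{\bar\nu_t}e^{\lambda S}\le2$ whenever $\lambda^2e^{4\lambda M^2}\sigma_t^2$ is below a universal constant.

By (B.2), this holds for all $t$ with $\lambda=c(1+t)$, if $c=c(\pi,M)$ is small enough. Then (F4) gives
$$\dot{\mathcal H}_t\le\frac{\mathcal H_t+1}{c(1+t)}.$$
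Since $\mathcal H_0=0$, we obtain $\mathcal H_t+1\le(1+t)^{1/c}$. ∎

### B.3 Proof of the Main Result in Section 3

*Proof of Theorem 3.3.* Let $t_N=(\log N)/(2\gamma)$.

*Upper bound and propagation of chaos.* For $t\ge t_N$, (B.2) gives
$$\mathbb E_\mu\bar f_t^{\,2}=(1+\|v_t\|^2)^N\le C,\qquad\mathbb E_\mu\bar f_t^{-1}\le(1+M\|v_t\|^2)^N\le C.$$
Now $H(\nu_t|\mu)=\mathcal H_t+\mathbb E_{\nu_t}\log\bar f_t$. Apply (F4) to $\log\bar f_t$ with reference $\bar\nu_t$, and to $-\log\bar f_t$ with reference $\mu$. For $t\ge t_N$, this yields
$$H(\nu_t|\mu)\le2\mathcal H_t+C,\qquad\mathcal H_t\le2H(\nu_t|\mu)+C.\tag{B.3}$$
By Proposition 3.2, $H(\nu_{t_N}|\mu)\le C(\log N)^C$. Theorem 2.3 with $h=\log M$, followed by Pinsker's inequality, gives
$$t_{\rm mix}(\varepsilon;\mathcal P_M)\le t_N+O(\log\log N).$$

Since $H(\nu_t|\mu)$ is nonincreasing, (B.3) also gives $\mathcal H_t\le C(\log N)^C$ for all $t\ge t_N$. Proposition 3.2 covers $t\le t_N$. Han's inequality and exchangeability then prove the bound for $k$ walkers.

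*Lower bound.* Fix $\theta\in(0,1/2]$. Let $\Pi\ne0$ be the spectral projection of $\mathsf A=I-K_\pi$ onto $[\gamma,(1+\theta)\gamma]$. Choose a bounded function $\zeta$ of mean zero with $\Pi\zeta\ne0$, and take $g_0=1+s\zeta$. By (B.1),
$$\Pi v_t=e^{-t\mathsf A}\Big(s\,\Pi\zeta+\int_0^te^{t'\mathsf A}\Pi R_{t'}\,dt'\Big).$$
By (B.1) and (B.2), $\|R_t\|=O(s^2e^{-2\gamma t})$. The integral therefore has norm $O(s^2)$, uniformly in $t$. Fix $s>0$ small enough that $M^{-1}\le g_0\le M$ and the integral has norm at most $s\|\Pi\zeta\|/2$. Then
$$\|v_t\|\ge c\,e^{-(1+\theta)\gamma t},$$
with $c>0$ independent of $t$ and $N$.

At $t=(1-\theta)t_N$, this gives $N\|v_t\|^2\ge c^2N^{\theta^2}$. Since $1-\int\sqrt{g_t}\,d\pi\ge\|v_t\|^2/(8M)$,
$$\mathbb E_\mu\sqrt{\bar f_t}\le\exp(-c'N^{\theta^2}).$$
For the event $E=\{\bar f_t\ge1\}$, both $\mu(E)$ and $\bar\nu_t(E^c)$ are bounded by this quantity. Applying (F4) to $c'N^{\theta^2}\mathbf 1_{E^c}$ and using Proposition 3.2,
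$$\nu_t(E^c)\le\frac{\mathcal H_t+\log2}{c'N^{\theta^2}}\longrightarrow0.$$
Thus $\|\nu_t-\mu\|_{\rm TV}\to1$ at time $(1-\theta)t_N$. Since $\theta$ can be taken arbitrarily small, the proof is complete. ∎
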